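\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\win}{\omega^{\mathrm{in}}}
\newcommand{\wout}{\omega^{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\title{Taylor Coefficients Beyond Frozen Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

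\begin{document}

\maketitle

\begin{abstract}
We determine the full Taylor series, in the learning rate, of the minibatch loss after a step of stochastic gradient descent for wide multilayer perceptrons with ReLU-type activations in the feature learning regime. \citet{Terjek2025} computed three coefficients with the activation pattern held fixed and without an error bound, but a step of fixed size flips a positive fraction of that pattern. We prove that at every training step the loss converges, as the width grows, to a real analytic function of the learning rate on the whole half line. We obtain all of its Taylor coefficients and a remainder bound at finite width. Already the second coefficient contains a term that the Hessian misses. At initialization this term is strictly positive. With $l$ hidden layers and a width pattern of degree $r$, its contribution to the effective sharpness there has order $l\sum_{j \le l} j^{(1-r)/2}$, whereas the Hessian contributes $O(l)$.
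\end{abstract}

\section{Introduction}\label{intro}
Much of the theory of large learning rates starts from a Taylor expansion of the loss along one update. Balancing the first two terms gives the Edge of Stability (EOS) of \citet{Cohenetal2021} and its minibatch versions \citep{LeeJang2023,Andreyev2025}, and the third term drives the self-stabilization mechanism of \citet{Damianetal2023}. For multilayer perceptrons (MLPs) with homogeneous activations trained by stochastic gradient descent (SGD), the main theorem of \citet{Terjek2025} expresses these three terms through norms, soft ranks and alignments of hidden representations.

That theorem leaves open both the higher coefficients and the accuracy of the expansion. Accuracy is a real concern, because pointwise derivatives of a ReLU network treat the signs of the preactivations, called gates, as constants. They describe the loss only until the first gate flips, and in the feature learning regime this interval shrinks to a point as the width grows. We find the expansion that remains valid for learning rates that do not shrink with the width. It exists to all orders and converges. Its first coefficient is that of \citet{Terjek2025}, while the later ones contain moments of the neurons that move into the kink.

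Earlier results are reviewed in \S~\ref{related} and ours are summarized in \S~\ref{contribs}. In \S~\ref{main} we set up the model, state the main theorem and use it to measure the sharpness created by the gates. Open problems are collected in \S~\ref{conclusion} and all proofs are in Appendix~\ref{proofs}.

\subsection{Related work}\label{related}
The closest work is \citet{Terjek2025}, from which we take the parameterization, the gradient scaling and the idea of writing Taylor coefficients through forward and backward Gram matrices. The normalized second coefficient is the sharpness studied by \citet{LeeJang2023} and \citet{Andreyev2025}. For smooth losses, \citet{Litman2026} and \citet{LeeLee2026} account for the whole step by averaging the Hessian along it.

It is known that pointwise Hessians overlook kinks. \citet{Dauphinetal2024} trace this to the part of the Hessian that contains the second derivative of the activation, and \citet{Duerschetal2024} model the jumps of the gradient as independent and centered. \citet{AllenZhuetal2019} bound the effect of flipped gates in the kernel regime, and kink corrections to finite steps appear in the models of \citet{Gess2026} and \citet{Itin2026}. Averaging over Gaussian inputs can smooth a ReLU loss \citep{Safran2018}. In our setting the minibatch is fixed and the average is over neurons, whose velocities are themselves discontinuous at the kink.

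Feature learning limits were developed by \citet{YangHu2021} and \citet{Bordelon2022}. We use such a limit only as a tool, and derive it by the Gaussian conditioning method of \citet{Bolthausen2014} and \citet{Bayati2011}. The dependence of the limit on the learning rate was studied by \citet{Hayou2025} for linear networks and by \citet{Wenetal2026} for polynomial activations. In both cases the loss is a polynomial in the learning rate at every width, so one can pass to the limit coefficient by coefficient. We show that for ReLU this procedure gives a wrong second coefficient. Our depth estimates use the kernels of \citet{ChoSaul2009} and the known $1/k$ decay of angles with the layer index \citep{Hayouetal2019,TerjekGS2025}. The growth of preactivation updates with depth at constant width was found by \citet{Jelassietal2023}.

\subsection{Contributions}\label{contribs}
After an elementary extension of the frozen gate expansion to every order (Proposition~\ref{prop:frozen}), we establish
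\begin{itemize}
\item that at any training step the limiting loss is analytic in the learning rate on $[0,\infty)$, which yields a Taylor theorem of every order for the actual loss of a wide network,
\item formulas for all of its coefficients, including the correction to the second coefficient of \citet{Terjek2025}, and
\item the strict positivity of this correction at initialization, with its exact order in the depth for every polynomial width pattern.
\end{itemize}

\section{Taylor coefficients beyond frozen gates}\label{main}

We work in the Normalized Update Parameterization ($\nu$P) of \citet{Terjek2025}. There are $l$ hidden layers of widths $m_k = (l-k+1)^r m$ with $r \in \N = \{0,1,\dots\}$, and the input and output dimensions $m_0, m_{l+1}$ are fixed. Put $\gamma_k = (m/m_k)^{1/2} = (l-k+1)^{-r/2}$. The activation is $\phi(z) = az + b|z|$, with $\phi'(z) = a + b\sgn(z)$. The initial matrices $\theta_{k,0} \in \R^{m_k \times m_{k-1}}$ have independent $\mathcal{N}(0,\sigma^2/m)$ entries, where $\sigma^2 = (a^2+b^2)^{-1}$.

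We fix a step $t \in \N$ and condition on the minibatches up to that step. Their samples $(x_\alpha,y_\alpha)$ are indexed by $\alpha = (i,t')$ with $i \in [1:n]$ and $t' \in [0:t]$. We write $|\alpha| = t'$ and abbreviate $(i,t)$ to $i$. A hat marks a finite width quantity whose limit will be denoted by the same letter. Products of vectors are coordinatewise, and $\hE$ averages the coordinates of a vector.

\begin{definition}[Forward and backward passes]
Starting from $f_{0,\alpha} = x_\alpha$, let for $k \in [1:l]$
\begin{align*}
\hat h_{k,\alpha} &= m^{\frac12}\theta_{k,|\alpha|} f_{k-1,\alpha}, &
f_{k,\alpha} &= m_k^{-\frac12}\phi(\hat h_{k,\alpha}), &
\hat N_\alpha &= \theta_{l+1,|\alpha|} f_{l,\alpha}, \\
\hat u_{k,\alpha} &= m^{\frac12}\theta_{k+1,|\alpha|}^* b_{k+1,\alpha}, &
\hat\psi_{k,\alpha} &= \phi'(\hat h_{k,\alpha})\hat u_{k,\alpha}, &
b_{k,\alpha} &= m_k^{-\frac12}\hat\psi_{k,\alpha},
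\end{align*}
where $b_{l+1,\alpha} = \nabla\ell(\hat N_\alpha,y_\alpha)$ for a loss function $\ell$.
\end{definition}

The mean loss $\Ell_t$ over the $t$th minibatch has layerwise gradients $\nabla_{k,t} = \frac1n\sum_i b_{k,i} \otimes f_{k-1,i}$. Scaled SGD with learning rate $\eta>0$ sets $\theta_{k,t+1} = \theta_{k,t} - \eta\hat\xi_{k,t}\nabla_{k,t}$ at every step. Let $\hat F_{k,t}$ and $\hat B_{k,t}$ be the $n \times n$ Gram matrices of the $f_{k,i}$ and the $b_{k,i}$. Each scale is either a positive constant or follows the scheme of \citet{Terjek2025},
\begin{equation}\label{eq:scale}
\hat\xi_{k,t} = \tr(\tfrac1n \hat F_{k-1,t})^{-\frac12}\tr(\tfrac1n \hat B_{k,t})^{-\frac12}.
\end{equation}
We study $\Ell_t(\theta(s))$ as a function of the learning rate $s \ge 0$ of the current step, where
\[
\theta_k(s) = \theta_{k,t} - s\hat\xi_{k,t}\nabla_{k,t}, \quad\text{so that } \theta(\eta) = \theta_{t+1}.
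\]

The \emph{frozen loss} $\bar\Ell_t(s)$ is computed like $\Ell_t(\theta(s))$, except that for sample $i$ the activation in layer $k$ is replaced by multiplication with $\phi'(\hat h_{k,i})$. If no preactivation vanishes, the two agree until the first gate flips. The coefficients in \citet{Terjek2025} are $(-1)^p\bar\Ell_t^{(p)}(0)$ for $p \le 3$, and the effective sharpness there is $S_t = -\bar\Ell_t''(0)/\bar\Ell_t'(0)$.

With the soft rank $R(X) = \tr(X)^2/\tr(X^2)$, let
\[
\tau_{k,t} = \tr(\tfrac1n \hat F_{k-1,t})^{\frac12}\tr(\tfrac1n \hat B_{k,t})^{\frac12} R(\hat F_{k-1,t})^{-\frac14}R(\hat B_{k,t})^{-\frac14}
\]
as in that paper. For a list $I$ of distinct layers, let $\bar N_{I,i}$ be the frozen output for sample $i$ with the matrix $\nabla_{k,t}/\tau_{k,t}$ in the layers $k \in I$ and $\theta_{k,t}$ in the others. If one of the two Gram matrices vanishes, both $\tau_{k,t}$ and this quotient are read as $0$. Put $\bar N_{I,i} = 0$ if $I$ has a repetition.

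\begin{proposition}[Frozen Coefficients]\label{prop:frozen}
If $\ell(\cdot,y)$ is smooth, then at any width and for every $p \ge 1$ we have $(-1)^p\bar\Ell_t^{(p)}(0) = \langle (\hat\xi_t\tau_t)^{\otimes p}, T^{(p)}_t \rangle$ with
\[
T^{(p)}_{t,k_1,\dots,k_p} = \frac1n\sum_{i=1}^n \sum_{\mathcal{P}} \partial^{|\mathcal{P}|}\ell(\hat N_i,y_i)\big[\bar N_{(k_j : j \in J),i} : J \in \mathcal{P}\big],
\]
where $\mathcal{P}$ runs over the set partitions of $[1:p]$.
\end{proposition}

To expand the actual loss, we make the following assumption for the rest of the paper.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item We have $l \ge 2$ and $b \ne 0$, and each $\ell(\cdot,y)$ is real analytic.
\item Within each minibatch the inputs are nonzero and pairwise nonparallel. No input is orthogonal to the entire preceding minibatch.
\item No output gradient $b_{l+1,\alpha}$ tends to $0$ in probability as $m \to \infty$.
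\end{enumerate}
\end{assumption}
Condition (b) holds almost surely if the inputs have a density and $m_0 \ge 2$, and it allows samples to be reused. Condition (c) is automatic for the cross entropy loss. For $b=0$ there are no gates and the frozen loss is exact.

We write $\hat X \approx X$ if $\Prob(|\hat X - X| > Cm^{-\kappa}) \le Cm^{-\kappa}$ for some $C,\kappa>0$ independent of $m$. By Proposition~\ref{prop:limit} in the appendix, the empirical law of the neurons of layer $k$ converges to that of explicit random vectors $h_k = (h_{k,\alpha})_\alpha$ and $u_k = (u_{k,\alpha})_\alpha$. For $k=l$ this holds jointly with the columns of $m^{1/2}\theta_{l+1,t}$, whose limit is called $\wout_t$. The quantities $\hat N_\alpha$, $b_{l+1,\alpha}$ and $\hat\xi_{k,t'}$ have deterministic limits $N_\alpha$, $\delta_\alpha$ and $\xi_{k,t'}$.

Put $\psi_k = \phi'(h_k)u_k$, $F_k = \E[\phi(h_k)\phi(h_k)^*]$ and $B_k = \E[\psi_k\psi_k^*]$, and let $F_0$ and $B_{l+1}$ be the Gram matrices of the $x_\alpha$ and the $\delta_\alpha$. Their blocks for the current minibatch are $F_{k,t}$ and $B_{k,t}$. The inverses below exist by the same proposition. For $k \in [2:l]$ and a square integrable variable $Y$ of layer $k-1$, let $\Pi Y = F_{k-1}^{-1}\E[Y\phi(h_{k-1})]$ and $Y^\perp = Y - \langle \Pi Y,\phi(h_{k-1})\rangle$. The weights and their update act through the finite rank operators
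\begin{equation}\label{eq:W}
\begin{aligned}
W_kY &= \langle \Pi Y, h_k^\circ\rangle + \frac{\gamma_k}{\gamma_{k-1}}\big\langle B_k^{-1}\E[Y^\perp u_{k-1}],\psi_k\big\rangle, \\
V_kY &= -\frac{\gamma_k\xi_{k,t}}{n}\sum_{i'=1}^n \E[Y\phi(h_{k-1,i'})]\psi_{k,i'},
\end{aligned}
\end{equation}
where $h^\circ_{k,\alpha} = h_{k,\alpha} - \frac{\gamma_k\eta}{n}\sum_{|\alpha| \le |\beta| < t}\xi_{k,|\beta|}F_{k-1}(\alpha,\beta)\psi_{k,\beta}$. For the output layer, let
\[
W_{l+1}Y = \E[Y\wout_t], \qquad V_{l+1}Y = -\frac{\xi_{l+1,t}}{n}\sum_{i'=1}^n\E[Y\phi(h_{l,i'})]\delta_{i'}.
\]

\begin{definition}[Step pass]\label{def:step}
Let $g_2,\dots,g_l$ be standard Gaussians independent of everything above. For $i \in [1:n]$ and $s \ge 0$, start from $v_{1,i}(s) = -\frac{\gamma_1\xi_{1,t}}{n}\sum_{i'}\langle x_i,x_{i'}\rangle\psi_{1,i'}$ and let for $k \in [1:l]$
\begin{align*}
h_{k,i}(s) &= h_{k,i} + sv_{k,i}(s), \qquad d_{k,i}(s) = s^{-1}\big(\phi(h_{k,i}(s)) - \phi(h_{k,i})\big), \\
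v_{k+1,i}(s) &= V_{k+1}\phi(h_{k,i}) + (W_{k+1} + sV_{k+1})d_{k,i}(s) + \rho_{k+1,i}(s)g_{k+1}.
\end{align*}
Here $d_{k,i}(0) = \phi'(h_{k,i})v_{k,i}(0)$ and $\rho_{k+1,i}(s) = \sigma\Vert d_{k,i}(s)^\perp\Vert_{L^2}$, and the Gaussian term is absent for $k=l$. The limiting outputs and loss are
\[
N_i(s) = N_i + sv_{l+1,i}(s), \qquad \Lambda_t(s) = \frac1n\sum_{i=1}^n\ell(N_i(s),y_i).
\]
The Gram matrix of the new features against the old ones is $\Phi_k(s) = [\E[\phi(h_{k,i}(s))\phi(h_{k,i'})] : i,i' \in [1:n]]$, with $\Phi_0(s) = F_{0,t}$.
\end{definition}

\begin{definition}[Gate moments]
The speed of a neuron towards the kink is $w_{k,i}(s) = (-\sgn(h_{k,i})v_{k,i}(s))_+$. For $j \ge 1$, the $j$th gate moment of a variable $X$ of layer $k$ is
\[
\G^{(j)}_{k,i}[X] = \partial_\epsilon^j\big|_{\epsilon = 0+}\E\big[X\one\{|h_{k,i}| < \epsilon\}\big].
\]
\end{definition}

We call a function analytic on $[0,\infty)$ if it extends holomorphically to a complex neighborhood of this closed half line. The existence of all the gate moments below is part of our main result.

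\begin{theorem}[Taylor Coefficients of All Orders]\label{thm:main}
For every $t \in \N$, the following hold under Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item The function $\Lambda_t$ is analytic on $[0,\infty)$, and $\sup_{s \in [0,s_1]}|\Ell_t(\theta(s)) - \Lambda_t(s)| \approx 0$ for every $s_1>0$. Let $c_p = \Lambda_t^{(p)}(0)$. There are $s_0,C,\kappa>0$ independent of $m$ such that with probability at least $1 - Cm^{-\kappa}$, for all $P \ge 1$ and $s \in [0,s_0]$,
\begin{equation}\label{eq:taylor}
\Big|\Ell_t(\theta(s)) - \Ell_t(\theta_t) - \sum_{p=1}^P\frac{c_p}{p!}s^p\Big| \le C\Big(\frac{s}{2s_0}\Big)^{P+1} + Cm^{-\kappa}.
\end{equation}

\item For every $p \ge 1$, with the right side evaluated at $s=0$,
\begin{multline}\label{eq:cp}
c_p = \frac1n\sum_{i=1}^n\partial_s^p\big(\ell(N_i(s),y_i) - \langle\delta_i,N_i(s)\rangle\big) - \frac{p}{n^2}\sum_{k=1}^{l+1}\xi_{k,t}\big\langle B_{k,t},\partial_s^{p-1}\Phi_{k-1}(s)\big\rangle \\
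+ \frac{2b}{n}\sum_{i=1}^n\sum_{k=1}^l\frac{1}{\gamma_k}\sum_{j=2}^p\binom pj\partial_s^{p-j}\G^{(j-1)}_{k,i}\big[u_{k,i}w_{k,i}(s)^j\big].
\end{multline}
The derivatives are obtained layer by layer from the following series, in which the indices $k,i$ and the argument $s$ are omitted:
\begin{align}
\E[Xd] &= \E[X\phi'(h)v] + 2b\sum_{j \ge 1}\frac{s^j}{(j+1)!}\G^{(j)}[Xw^{j+1}], \label{eq:first}\\
\E[d^2] &= \E[\phi'(h)^2v^2] + \sum_{j \ge 1}s^j\Big(\frac{4b\,\G^{(j)}[\phi'(h)vw^{j+1}]}{(j+1)!} + \frac{8b^2\,\G^{(j)}[w^{j+2}]}{(j+2)!}\Big). \label{eq:second}
\end{align}
Here $X$ is any coordinate of $\phi(h_k)$, of $u_k$ or, if $k=l$, of $\wout_t$. Both series converge for small $s$ and can be differentiated termwise.

\item We have $\bar\Ell_t'(0) \approx c_1$ and $\bar\Ell_t''(0) \approx c_2 - K_t$, where the \emph{gate curvature} is
\begin{equation}\label{eq:K}
K_t = \frac{2b}{n}\sum_{i=1}^n\sum_{k=1}^l\frac{1}{\gamma_k}\G^{(1)}_{k,i}\big[u_{k,i}w_{k,i}(0)^2\big].
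\end{equation}
If $\hat v_{k,i}$ is the derivative at $s=0$ of the frozen preactivation vector, then with the inner limit in probability,
\begin{equation}\label{eq:Kemp}
K_t = \lim_{\epsilon \downarrow 0}\lim_{m \to \infty}\frac{2b}{n\epsilon}\sum_{i=1}^n\sum_{k=1}^l\frac{1}{\gamma_k}\hE\big[\hat u_{k,i}\hat v_{k,i}^2\one\{|\hat h_{k,i}|<\epsilon,\ \hat h_{k,i}\hat v_{k,i}<0\}\big].
\end{equation}
\end{enumerate}
\end{theorem}

The recursion in (ii) is closed. The variable $v_{k+1,i}(s)$ depends on layer $k$ only through the moments \eqref{eq:first} and through $\rho_{k+1,i}^2 = \sigma^2(\E[d^2] - \langle\Pi d,F_k\Pi d\rangle)$, and each derivative involves finitely many terms of the series. For example, the third coefficient is
\begin{multline*}
c_3 = \frac1n\sum_i\big(\partial^3\ell(N_i,y_i)[N_i',N_i',N_i'] + 3\partial^2\ell(N_i,y_i)[N_i',N_i'']\big) - \frac{3}{n^2}\sum_k\xi_{k,t}\langle B_{k,t},\Phi_{k-1}''\rangle \\
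+ \frac{2b}{n}\sum_{i,k}\frac{1}{\gamma_k}\big(3\partial_s\G^{(1)}_{k,i}[u_{k,i}w_{k,i}^2] + \G^{(2)}_{k,i}[u_{k,i}w_{k,i}^3]\big)
\end{multline*}
at $s=0$. The three parts of \eqref{eq:cp} measure the curvature of $\ell$, the alignment of the feature movement with the backward Gram matrices, and the flow of neurons through the kink.

Analyticity on the whole half line implies that the numbers $c_p$ determine $\Lambda_t$ at every learning rate by analytic continuation, including learning rates beyond the EOS. The effective sharpness of $\Lambda_t$ is $c_2/|c_1| = \lim_m S_t + K_t/|c_1|$. The average in \eqref{eq:Kemp}, which estimates the correction, needs only one Jacobian--vector product in addition to backpropagation.

Our second result shows that the correction is nonzero and can dominate. For $\zeta \in [-1,1]$, let $v^{[\zeta]}_{k,i}$ be $v_{k,i}(0)$ with the variable $\psi_{k,i}$ replaced by $(a+b\zeta)u_{k,i}$ and all scalar coefficients unchanged.

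\begin{theorem}[Gate Curvature]\label{thm:gate}
\begin{enumerate}[(i)]
\item At initialization,
\[
K_0 = \frac{2b^2}{\sqrt{2\pi}\,\sigma n^2}\sum_{i=1}^n\Vert x_i\Vert\sum_{k=1}^l\Big(\sum_{k'=1}^k\xi_{k',0}\Big)\int_{-1}^1\E\big[u_{k,i}^2|v^{[\zeta]}_{k,i}| \,\big|\, h_{k,i}=0\big]\,d\zeta > 0.
\]
\item Fix the first minibatch, $\ell$, $a$, $b$ and $r$. Let the $\xi_{k,0}$ stay in a compact subset of $(0,\infty)$, as they do for unscaled SGD and for \eqref{eq:scale}. As $l \to \infty$, we have $|c_1| \asymp l$ and $\lim_m S_0 = O(l)$, and neither depends on $r$. In contrast,
\[
\frac{K_0}{|c_1|} \asymp l\sum_{j=1}^l j^{\frac{1-r}{2}} \asymp
\begin{cases}
l^{(5-r)/2} & \text{if } r \le 2, \\
l\log l & \text{if } r = 3, \\
l & \text{if } r \ge 4.
\end{cases}
\]
\item Let $t \ge 1$. If all $n(t+1)$ inputs are pairwise nonparallel and all $\nabla\ell(0,y_\alpha)$ are nonzero, then $K_t>0$ for all sufficiently small $\eta>0$.
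\end{enumerate}
\end{theorem}

Thus differentiation in the learning rate does not commute with the width limit. In that limit, the frozen quadratic model misses the loss by $\frac12K_ts^2 + O(s^3)$, which no cubic term can repair. Inserting a symmetrically smoothed Dirac mass for $\phi''$ in the Hessian does not repair it either. That would produce the moments $\G^{(1)}_{k,i}[u_{k,i}v_{k,i}(0)^2]$, which vanish at $t=0$ because the integrand is odd in $(u_k,g_k)$ by Proposition~\ref{prop:init}. One has to count only the neurons that move towards the kink.

Part (ii) also identifies an effect of the width pattern that the first two frozen coefficients do not see. Passing from constant to linear widths, and again from linear to quadratic widths, lowers the initial sharpness by a factor of order $\sqrt l$. This is consistent with the empirical advantage of $r=2$ reported by \citet{Terjek2025}, and it singles out $r=3$ as the exponent where the gain saturates.

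\section{Limitations and future directions}\label{conclusion}
The frozen formulas are identities at every width, whereas Theorem~\ref{thm:main} is informative only for wide networks and needs Assumption~\ref{ass}. Its constants depend on the data, the depth and the training history, and we have not optimized $\kappa$. The depth law takes the width limit first. Its constants depend on the batch size, and the formula for $K_0$ carries a factor $1/n$ beyond the minibatch average, so the initial correction can be small for shallow networks with large batches. We have not determined the sign of $K_t$ after large steps. A large $K_t$ also need not make the loss increase, since higher orders may compensate. It would be useful to track \eqref{eq:Kemp} in experiments and to bound the radius of convergence in terms of $l$, $r$ and $t$.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu et~al., 2019]{AllenZhuetal2019}
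Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. In {\em ICML}.

\bibitem[Andreyev and Beneventano, 2025]{Andreyev2025}
Andreyev, A. and Beneventano, P. (2025). Edge of stochastic stability: Revisiting the edge of stability for SGD. Preprint.

\bibitem[Bayati and Montanari, 2011]{Bayati2011}
Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. {\em IEEE Trans. Inform. Theory}, 57(2):764--785.

\bibitem[Bolthausen, 2014]{Bolthausen2014}
Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. {\em Comm. Math. Phys.}, 325:333--366.

\bibitem[Bordelon and Pehlevan, 2022]{Bordelon2022}
Bordelon, B. and Pehlevan, C. (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. In {\em NeurIPS}.

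\bibitem[Cho and Saul, 2009]{ChoSaul2009}
Cho, Y. and Saul, L.~K. (2009). Kernel methods for deep learning. In {\em NeurIPS}.

\bibitem[Cohen et~al., 2021]{Cohenetal2021}
Cohen, J., Kaur, S., Li, Y., Kolter, J.~Z., and Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability. In {\em ICLR}.

\bibitem[Damian et~al., 2023]{Damianetal2023}
Damian, A., Nichani, E., and Lee, J.~D. (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. In {\em ICLR}.

\bibitem[Dauphin et~al., 2024]{Dauphinetal2024}
Dauphin, Y.~N., Agarwala, A., and Mobahi, H. (2024). Neglected Hessian component explains mysteries in sharpness regularization. arXiv:2401.10809.

\bibitem[Duersch et~al., 2024]{Duerschetal2024}
Duersch, J.~A., Catanach, T.~A., Safonov, A., and Wendt, J. (2024). Curvature in the looking-glass: Optimal methods to exploit curvature of expectation in the loss landscape. arXiv:2411.16914.

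\bibitem[Gess and Heydecker, 2026]{Gess2026}
Gess, B. and Heydecker, D. (2026). Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079.

\bibitem[Hayou, 2025]{Hayou2025}
Hayou, S. (2025). A proof of learning rate transfer under $\mu$P. arXiv:2511.01734.

\bibitem[Hayou et~al., 2019]{Hayouetal2019}
Hayou, S., Doucet, A., and Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. In {\em ICML}.

\bibitem[Itin, 2026]{Itin2026}
Itin, A. (2026). Finite-step statistical mechanics of scale-invariant learning: Spectral equations of state and curvature transport. arXiv:2610.38012.

\bibitem[Jacot et~al., 2018]{Jacotetal2018}
Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In {\em NeurIPS}.

\bibitem[Jelassi et~al., 2023]{Jelassietal2023}
Jelassi, S., Hanin, B., Ji, Z., Reddi, S.~J., Bhojanapalli, S., and Kumar, S. (2023). Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810.

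\bibitem[Lee and Jang, 2023]{LeeJang2023}
Lee, S. and Jang, C. (2023). A new characterization of the edge of stability based on a sharpness measure aware of batch gradient distribution. In {\em ICLR}.

\bibitem[Lee and Lee, 2026]{LeeLee2026}
Lee, J. and Lee, K.~M. (2026). The road taken: The role of optimizers at the edge of stability. arXiv:2608.18415.

\bibitem[Litman, 2026]{Litman2026}
Litman, E. (2026). The origin of edge of stability. arXiv:2604.20446.

\bibitem[Safran and Shamir, 2018]{Safran2018}
Safran, I. and Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. In {\em ICML}.

\bibitem[Terj\'ek, 2025]{Terjek2025}
Terj\'ek, D. (2025). Feature learning beyond the edge of stability. arXiv:2502.13110.

\bibitem[Terj\'ek and Gonz\'alez-S\'anchez, 2025]{TerjekGS2025}
Terj\'ek, D. and Gonz\'alez-S\'anchez, D. (2025). MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225.

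\bibitem[Wen et~al., 2026]{Wenetal2026}
Wen, G.~G., Bietti, A., Ghosh, N., Misiakiewicz, T., and Wu, D. (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

\bibitem[Yang and Hu, 2021]{YangHu2021}
Yang, G. and Hu, E.~J. (2021). Tensor programs IV: Feature learning in infinite-width neural networks. In {\em ICML}.

\end{thebibliography}

\appendix

\section{Proofs and additional results}\label{proofs}

A simplicial cone in $\R^D$ is the set of nonnegative combinations of a basis. A function is \emph{conewise linear} if $\R^D$ is covered by finitely many simplicial cones with disjoint interiors and the function is linear on each interior. Since polyhedral cones can be triangulated, finitely many such functions have a common decomposition on which each of them also has constant sign. The class is therefore closed under linear combinations, under $\phi$ and under $(h,u) \mapsto \phi'(h)u$. We write $\circ$ for the entrywise product of matrices.

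\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
The frozen output is multilinear in the layer matrices. At the matrices $\theta_{k,t} + \epsilon_k\nabla_{k,t}/\tau_{k,t}$, its mixed partial derivative in $\epsilon$ along a list $I$ is therefore $\bar N_{I,i}$ at $\epsilon=0$. By Fa\`a di Bruno's formula, $T^{(p)}_t$ is the $p$th derivative of the frozen loss in $\epsilon$ at $0$. Substitute $\epsilon = -s\hat\xi_t\tau_t$.
\end{proof}

We first isolate the role of the gates at finite width. Let $\hat h_{k,i}(s)$, $f_{k,i}(s)$ and $\hat N_i(s)$ be the forward pass of $x_i$ at $\theta(s)$, and let $\hat\Phi_k(s) = [\langle f_{k,i}(s),f_{k,i'}\rangle]_{i,i'}$.

\begin{proposition}[Exact Output Change]\label{prop:exact}
With $\hat e_{k,i}(s) = \phi(\hat h_{k,i}(s)) - \phi'(\hat h_{k,i})\hat h_{k,i}(s)$, we have
\begin{equation}\label{eq:exact}
\sum_{i=1}^n\langle b_{l+1,i},\hat N_i(s) - \hat N_i\rangle = -\frac sn\sum_{k=1}^{l+1}\hat\xi_{k,t}\langle\hat B_{k,t},\hat\Phi_{k-1}(s)\rangle + \sum_{i=1}^n\sum_{k=1}^l\frac{\hE[\hat u_{k,i}\hat e_{k,i}(s)]}{\gamma_k}.
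\end{equation}
The frozen network satisfies the same identity without the last sum.
\end{proposition}
\begin{proof}
Fix $i$ and let $z_k = \langle b_{k,i},\theta_k(s)f_{k-1,i}(s) - \theta_{k,t}f_{k-1,i}\rangle$. Then
\[
z_k = -s\hat\xi_{k,t}\langle b_{k,i},\nabla_{k,t}f_{k-1,i}(s)\rangle + \langle\theta_{k,t}^*b_{k,i},f_{k-1,i}(s) - f_{k-1,i}\rangle.
\]
Summed over $i$, the first term gives $-\frac sn\hat\xi_{k,t}\langle\hat B_{k,t},\hat\Phi_{k-1}(s)\rangle$. The second term vanishes for $k=1$. With $k+1$ in place of $k$, it equals
\[
(mm_k)^{-\frac12}\big\langle\hat u_{k,i},\phi'(\hat h_{k,i})(\hat h_{k,i}(s) - \hat h_{k,i}) + \hat e_{k,i}(s)\big\rangle = z_k + \gamma_k^{-1}\hE[\hat u_{k,i}\hat e_{k,i}(s)],
\]
because $\phi(z) = \phi'(z)z$. Unrolling this recursion up to $z_{l+1}$ proves the claim. In the frozen network $\hat e_{k,i}$ does not appear.
\end{proof}

Next we construct the limit. For each hidden layer $k$ we build independent copies $Z_{k,j}$, $j \in [1:m_k]$, of a standard Gaussian vector $Z_k$, adding one coordinate at a time. For $\hat Y \in \R^{m_k}$ and a function $Y$ of $Z_k$ of at most linear growth, $\hat Y \approx Y$ means that $\frac{1}{m_k}\sum_j|\hat Y_j - Y(Z_{k,j})|^4 \approx 0$. This implies that joint empirical laws converge in probability in the Wasserstein distance of order $4$. We use three rules.
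\begin{itemize}
\item[(R1)] If $\hat Y \approx Y$ and $\hat X \approx X$, then $\hE[\hat X\hat Y] \approx \E[XY]$, by the inequalities of Chebyshev and Cauchy--Schwarz.
\item[(R2)] The relation is preserved by $\phi$, and by linear combinations whose coefficients are $\approx$ constants.
\item[(R3)] If $\hat Y \approx Y$, $\hat h \approx h$ and $h$ has a bounded density, then $\phi'(\hat h)\hat Y \approx \phi'(h)Y$.
\end{itemize}
To verify (R3), note that the fraction of $j$ with $\sgn\hat h_j \ne \sgn h(Z_{k,j})$ is at most the fraction with $|h(Z_{k,j})| \le \epsilon$ plus $\epsilon^{-4}m_k^{-1}\sum_j|\hat h_j - h(Z_{k,j})|^4$. This is $\approx 0$ when $\epsilon$ is a small negative power of $m$. Now apply Cauchy--Schwarz and $\E Y^8<\infty$.

\begin{proposition}[Limiting Neurons]\label{prop:limit}
There are conewise linear functions of $Z_k$ with $\hat h_{k,\alpha} \approx h_{k,\alpha}$ and $\hat u_{k,\alpha} \approx u_{k,\alpha}$, and likewise for $\wout_t$. The outputs, output gradients, Gram matrices and scales are $\approx$ constants. Moreover:
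\begin{enumerate}[(a)]
\item $F_1,\dots,F_l$ and $B_2,\dots,B_l$ are invertible, and every $h_{k,\alpha}$ has a bounded density.
\item One can split $Z_1 = (Z',Z'')$ with $Z'' \in \R^n$ so that $h_1$ and the $u_{1,\alpha}$ with $|\alpha|<t$ are conewise linear in $Z'$, while $(u_{1,i})_i$ is a conewise linear function of $Z'$ plus $\Sigma Z''$ with $\Sigma$ invertible.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction along the computation. At each time $t'$ we process the minibatch upwards through the layers and then downwards, one matrix--vector product at a time.

\emph{Outer layers.} The rows of $m^{1/2}\theta_{1,0}$ and the columns of $m^{1/2}\theta_{l+1,0}$ are copies of Gaussian vectors $\win_0$ and $\wout_0$. Divided by $\sigma$, these are the first coordinates of $Z_1$ and $Z_l$. By (R1)--(R3), the later rows and columns have the limits
\[
\win_{t'+1} = \win_{t'} - \frac{\gamma_1\eta\xi_{1,t'}}{n}\sum_{|\beta|=t'}\psi_{1,\beta}x_\beta, \qquad
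\wout_{t'+1} = \wout_{t'} - \frac{\eta\xi_{l+1,t'}}{n}\sum_{|\beta|=t'}\phi(h_{l,\beta})\delta_\beta.
\]
Furthermore $h_{1,\alpha} = \langle\win_{|\alpha|},x_\alpha\rangle$, $N_\alpha = \E[\phi(h_{l,\alpha})\wout_{|\alpha|}]$, $\delta_\alpha = \nabla\ell(N_\alpha,y_\alpha)$ and $u_{l,\alpha} = \langle\wout_{|\alpha|},\delta_\alpha\rangle$. Assumption~\ref{ass}(c) gives $\delta_\alpha \ne 0$.

\emph{Inner layers.} Let $k \in [2:l]$, $U_0 = m^{1/2}\theta_{k,0}$ and $U = m^{1/2}\theta_{k,t'}$. Let $P_f$ and $P_b$ project onto the spans of the vectors $f_{k-1,\beta}$ and $b_{k,\beta}$ that have already been multiplied by this layer or its adjoint. The matrix $U - U_0 = P_b(U-U_0)P_f$ is known from the past computation, so the past reveals only $U_0P_f$ and $P_bU_0$. The Gaussian conditioning lemma \citep{Bolthausen2014,Bayati2011} states that given such adaptively chosen products, $(I-P_b)U_0(I-P_f)$ has the law it would have with $U_0$ replaced by an independent copy.

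For the next vector $x = m_{k-1}^{-1/2}\hat Y$, put $x^\perp = x - P_fx$. After enlarging the probability space, there is a standard Gaussian $z \in \R^{m_k}$ independent of the past with
\begin{equation}\label{eq:cond}
Ux = UP_fx + P_bU_0x^\perp + \sigma\Vert x^\perp\Vert(z - P_bz).
\end{equation}
We append $z_j$ to $Z_{k,j}$. The vectors $Uf_{k-1,\beta}$ are the finite width versions of $h^\circ_{k,\beta}$ with $t'$ in place of $t$. Also $\langle b_{k,\beta},U_0x^\perp\rangle = \langle\hat u_{k-1,\beta},x^\perp\rangle$, because $\hat u_{k-1,\beta} - U_0^*b_{k,\beta}$ is in the range of $P_f$.

Suppose that $\hat Y \approx Y$ and that the limiting Gram matrices of the earlier vectors are invertible. Writing both projections through Gram matrices, (R1) and (R2) give $P_bz \approx 0$ and
\begin{equation}\label{eq:fwd}
Ux \approx \langle\Pi Y,h_k^\circ\rangle + \frac{\gamma_k}{\gamma_{k-1}}\big\langle B_k^{-1}\E[Y^\perp u_{k-1}],\psi_k\big\rangle + \sigma\Vert Y^\perp\Vert_{L^2}\,g.
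\end{equation}
Here $g$ is the new Gaussian coordinate, and all families are restricted to the indices already processed. Taking $Y = \phi(h_{k-1,\alpha})$ defines $h_{k,\alpha}$.

The same argument applies to $U^*$. With $q = B_k^{-1}\E[\psi_{k,\alpha}\psi_k]$ and $\tilde Y = \psi_{k,\alpha} - \langle q,\psi_k\rangle$, again over the processed indices, it defines
\begin{equation}\label{eq:bwd}
u_{k-1,\alpha} = \langle q,u_{k-1}^\circ\rangle + \frac{\gamma_{k-1}}{\gamma_k}\big\langle F_{k-1}^{-1}\E[\tilde Yh_k],\phi(h_{k-1})\big\rangle + \sigma\Vert\tilde Y\Vert_{L^2}\,g,
\end{equation}
where $g$ is a new coordinate of $Z_{k-1}$ and
\[
u^\circ_{k-1,\beta} = u_{k-1,\beta} - \frac{\gamma_{k-1}\eta}{n}\sum_{|\beta| \le |\beta'| < t'}\xi_{k,|\beta'|}B_k(\beta,\beta')\phi(h_{k-1,\beta'}).
\]
All these variables are conewise linear.

\emph{Nondegeneracy.} Define the state of layer $k$, over the indices processed so far, as $(\win_0,u_1)$ for $k=1$, as $(h_k,u_k)$ for $1<k<l$ and as $(\wout_0,h_l)$ for $k=l$. We maintain that each state has an everywhere positive density. Equations \eqref{eq:fwd} and \eqref{eq:bwd} preserve this if their Gaussian coefficients are positive. It thus suffices to deduce from it the linear independence in $L^2$ of the variables $\phi(h_{k,\alpha})$, and for $k \ge 2$ of the variables $\psi_{k,\alpha}$, that have been constructed.

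For $\phi(h_k)$ with $k \ge 2$ and for $\psi_k$ with $1<k<l$, the variables are nonconstant functions of disjoint sets of coordinates of the state, so they are linearly independent. If $\sum_\alpha\mu_\alpha\psi_{l,\alpha} = 0$, the coefficient of $\wout_0$ gives $\sum_\alpha\mu_\alpha\phi'(h_{l,\alpha})\delta_\alpha = 0$ for every sign pattern of $h_l$. Changing one sign yields $2b\mu_\alpha\delta_\alpha = 0$, so $\mu = 0$.

Now suppose that $\sum_{|\alpha| \le t'}\mu_\alpha\phi(h_{1,\alpha}) = 0$ and fix $\alpha$ with $|\alpha| = t'$. By induction on $t'$ it is enough to show that $\mu_\alpha=0$. Put $\Psi(\omega) = \sum_{|\beta|=t'}\mu_\beta\phi(\langle\omega,x_\beta\rangle)$. We claim that $\Psi$ is constant along some direction $x'$ with $\langle x',x_\alpha\rangle \ne 0$. If $t'=0$, then $\Psi = 0$ and we take $x' = x_\alpha$.

If $t'>0$, Assumption~\ref{ass}(b) provides an input $x'$ of time $t'-1$ with $\langle x',x_\alpha\rangle \ne 0$. In the linear relation, the state coordinates $u_{1,\beta}$ with $|\beta| = t'-1$ occur only in $\Psi(\win_{t'})$. For almost every value of the other coordinates, this continuous function of them is therefore constant. Set them all to zero except the one belonging to $x'$. It follows that $\Psi$ is constant on the line $\win_{t'-1} + \R x'$ whenever $\phi'(\langle\win_{t'-1},x'\rangle) \ne 0$. The vector $\win_{t'-1}$ has full support, since $\Vert\win_{t'-1} - \win_0\Vert \le C\Vert u_1\Vert$. The condition on $\phi'$ holds on an open half space that meets every line with direction $x'$. The claim follows by continuity of $\Psi$.

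As the inputs of time $t'$ are pairwise nonparallel, some $\omega$ is orthogonal to $x_\alpha$ and to none of the others. At this point the slope of $\Psi$ along $x'$ jumps by $2b\mu_\alpha|\langle x',x_\alpha\rangle|$. Hence $\mu_\alpha=0$.

Each $h_{k,\alpha}$ is almost surely nonzero. For $k \ge 2$ it is a coordinate of the state. For $k=1$ it equals one of finitely many linear forms of the state, each containing the term $\langle\win_0,x_\alpha\rangle$. Being conewise linear, it then has a bounded density, which justifies the uses of (R3). All $\phi(h_{k,\alpha})$ and $\psi_{k,\alpha}$ are nonzero in $L^2$, so the scales \eqref{eq:scale} have positive limits. This closes the induction and proves (a).

For (b), let $Z''$ consist of the last $n$ coordinates added to $Z_1$. By \eqref{eq:bwd}, $\Sigma$ is triangular with positive diagonal.
\end{proof}

\begin{proposition}[Convergence of the Step Pass]\label{prop:conv}
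For each $i$ and $s \ge 0$, the coupling extends so that $\hat h_{k,i}(s) \approx h_{k,i}(s)$ and $\hat N_i(s) \approx N_i(s)$. It can also be extended so that $\hat v_{k,i} \approx v_{k,i}(0)$, including the derivative of the frozen output for $k=l+1$. Moreover $\sup_{s \in [0,s_1]}|\Ell_t(\theta(s)) - \Lambda_t(s)| \approx 0$ for every $s_1>0$.
\end{proposition}
\begin{proof}
The forward pass at $\theta(s)$ needs one more product in each layer. Equation \eqref{eq:cond} holds for $U = m^{1/2}\theta_k(s)$, and the last update adds $sV_kY$ to \eqref{eq:fwd}. For $Y = \phi(h_{k-1,i}) + sd_{k-1,i}(s)$ the result is
\[
(W_k+sV_k)Y + \sigma\Vert Y^\perp\Vert_{L^2}\,g_k = h_{k,i} + sv_{k,i}(s),
\]
because $W_k\phi(h_{k-1,i}) = h_{k,i}$ and $\phi(h_{k-1,i})^\perp = 0$. The outer layers follow from (R1) and (R2). The frozen derivatives satisfy
\[
\hat v_{k,i} = -m^{\frac12}\hat\xi_{k,t}\nabla_{k,t}f_{k-1,i} + m^{\frac12}\theta_{k,t}\,m_{k-1}^{-\frac12}\phi'(\hat h_{k-1,i})\hat v_{k-1,i} \quad\text{for } k \in [2:l],
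\]
so the same argument with (R3) handles them.

The constants in $\hat N_i(s) \approx N_i(s)$ are uniform over $s \in [0,s_1]$, since all limiting coefficients are bounded there and the inverted matrices do not depend on $s$. With probability $1 - O(m^{-\kappa})$, the Gaussian matrices $\theta_{k,0}$ and all updates have bounded operator norms. As $f_k = \gamma_k\phi(\theta_kf_{k-1})$, the map $s \mapsto \Ell_t(\theta(s))$ then has a Lipschitz constant on $[0,s_1]$ independent of $m$, and its limit is Lipschitz too. A union bound over a grid whose mesh is a small negative power of $m$ finishes the proof.
\end{proof}

The gates that flip during a step fill a wedge whose opening grows with $s$. The source of analyticity is that one substitution turns this wedge into a fixed domain.

\begin{proposition}[Gaussian Integrals over a Moving Wedge]\label{prop:wedge}
Let $(Z,g)$ be standard Gaussian in $\R^D \times \R$, let $\mathcal{C} \subset \R^D$ be a simplicial cone and let $h$ be a nonzero linear form that is nonnegative on $\mathcal{C}$. Let $X$ be a polynomial in $(Z,g)$, let $q \in \{1,2\}$ and put $w = (\langle\lambda,Z\rangle + \rho g)_+$. The function
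\[
I(s,\lambda,\rho) = \E\big[\one_{\mathcal{C}}(Z)X(w - h(Z)/s)_+^q\big], \quad s>0,
\]
extends to a real analytic function on $\R \times \R^D \times (0,\infty)$. The extension vanishes at $s=0$, and for $j \ge 1$ its $j$th Taylor coefficient in $s$ there is
\[
\frac{q!}{(j+q)!}\,\partial_\epsilon^j\big|_{\epsilon=0+}\E\big[\one_{\mathcal{C}}(Z)Xw^{j+q}\one\{h(Z)<\epsilon\}\big].
\]
\end{proposition}
\begin{proof}
Order and scale the generators $e_1,\dots,e_D$ of $\mathcal{C}$ so that $h$ equals $1$ on the first $D_1 \ge 1$ of them and $0$ on the rest. Let $\Delta$ be the convex hull of the first group and $\mathcal{C}'$ the cone generated by the second. Every $z \in \mathcal{C}$ with $h(z) = \epsilon>0$ is uniquely $\epsilon e + z'$ with $e \in \Delta$ and $z' \in \mathcal{C}'$, and $dz$ is a constant multiple of $\epsilon^{D_1-1}d\epsilon\,de\,dz'$. An integral over a single point means evaluation.

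Change variables from $g$ to $v = \langle\lambda,z\rangle + \rho g$. The density of $(h(Z),v)$, weighted by $\one_{\mathcal{C}}X$, is
\[
J(\epsilon,v) = \frac{C\epsilon^{D_1-1}}{\rho}\int_\Delta\int_{\mathcal{C}'}X(z,g)\exp\Big(-\frac{\langle z,z\rangle + g^2}{2}\Big)dz'\,de,
\]
where $z = \epsilon e + z'$ and $g = (v - \langle\lambda,z\rangle)/\rho$. The wedge is $\{0<\epsilon<sv\}$. Substituting $\epsilon = s\zeta v$ gives
\begin{equation}\label{eq:wedge}
I(s,\lambda,\rho) = s\int_0^1(1-\zeta)^q\int_0^\infty v^{q+1}J(s\zeta v,v)\,dv\,d\zeta.
\end{equation}

After this substitution, $\langle z,z\rangle + g^2$ is a quadratic form in $(v,z') \in \R \times \operatorname{span}\mathcal{C}'$. With the inner product extended bilinearly, its coefficients are holomorphic in $(s,\lambda,\rho)$ for $\rho \ne 0$ and continuous in all parameters. For real $(s,\lambda,\rho)$ the form is positive definite, because $z=0$ and $g=0$ force $v=0$ and then $z'=0$. Since $(\zeta,e)$ ranges over a compact set, every real point with $\rho>0$ has a complex neighborhood on which the real part of the form is at least $c(v^2 + \Vert z'\Vert^2)$ for some $c>0$. The other factors are holomorphic in the parameters and polynomial in $(v,z')$. By dominated convergence, \eqref{eq:wedge} is holomorphic on that neighborhood and can be differentiated under the integral sign.

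Its coefficient of $s^j$ at $s=0$ is
\[
\frac{1}{(j-1)!}\int_0^1\zeta^{j-1}(1-\zeta)^qd\zeta\int_0^\infty v^{j+q}\partial_\epsilon^{j-1}J(0,v)\,dv = \frac{q!}{(j+q)!}\int_0^\infty v^{j+q}\partial_\epsilon^{j-1}J(0,v)\,dv.
\]
The expectation in the statement equals $\int_0^\epsilon\int_0^\infty v^{j+q}J(\epsilon',v)\,dv\,d\epsilon'$. All derivatives of $J$ in $\epsilon$ have Gaussian decay in $v$, uniformly for bounded $\epsilon$. The $j$th derivative of this expectation at $0+$ is therefore the last integral above.
\end{proof}

\begin{proposition}[Analyticity of the Step Pass]\label{prop:analytic}
For all $k \in [1:l]$, $i \in [1:n]$ and $X$ as in Theorem~\ref{thm:main}(ii), the functions $\E[Xd_{k,i}(s)]$ and $\E[d_{k,i}(s)^2]$ are analytic on $[0,\infty)$. They satisfy \eqref{eq:first} and \eqref{eq:second}, with terms that extend holomorphically to a disc around $0$ on which the series converge uniformly. For $k \ge 2$, the function $\rho_{k,i}$ is positive and analytic on $[0,\infty)$.
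\end{proposition}
\begin{proof}
We omit $i$. Checking the two signs of $h_k$ separately gives, for $s>0$,
\begin{equation}\label{eq:split}
d_k(s) = \phi'(h_k)v_k(s) + 2b\big(w_k(s) - |h_k|/s\big)_+.
\end{equation}
Thus $\E[Xd_k]$ and $\E[d_k^2]$ are the first terms of \eqref{eq:first} and \eqref{eq:second} plus, respectively,
\begin{equation}\label{eq:rest}
\begin{gathered}
2b\,\E\big[X(w_k - |h_k|/s)_+\big] \quad\text{and} \\
4b\,\E\big[\phi'(h_k)v_k(w_k - |h_k|/s)_+\big] + 4b^2\,\E\big[(w_k - |h_k|/s)_+^2\big].
\end{gathered}
\end{equation}
We show by induction on $k$ that Proposition~\ref{prop:wedge} applies to these terms.

For $k=1$, decompose the space of $Z'$ into simplicial cones on which the conewise linear functions of Proposition~\ref{prop:limit}(b) are linear and all gates are constant. On one such cone $v_1 = \sum_{i'}\mu_{i'}u_{1,i'}$ with a constant vector $\mu$. If $\mu=0$, the cone contributes neither to \eqref{eq:rest} nor to the gate moments. Otherwise $\Sigma^*\mu \ne 0$, and after a rotation of $Z''$ the variable $v_1$ is a linear form in $Z'$ plus a positive multiple of one coordinate $g$ of $Z''$. Adjoin the other coordinates of $Z''$ to $Z'$ and split them into orthants. On each resulting cone $|h_1|$ is a nonzero linear form and $X$ is linear. Changing the sign of $g$ if necessary, we are in the setting of Proposition~\ref{prop:wedge} with constant $\lambda$ and $\rho$.

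Suppose that the claims hold for some $k<l$. By Definition~\ref{def:step}, $v_{k+1}(s) - \rho_{k+1}(s)g_{k+1}$ is a linear combination, with analytic coefficients, of fixed conewise linear functions of $Z_{k+1}$. The function $\rho_{k+1}^2 = \sigma^2(\E[d_k^2] - \langle\Pi d_k,F_k\Pi d_k\rangle)$ is analytic too.

To see that it is positive, condition on $Z'$ if $k=1$ and on $Z_k$ if $k \ge 2$. This fixes every $\phi(h_{k,\alpha})$, so $\Vert d_k(s)^\perp\Vert_{L^2}^2$ is at least the expected conditional variance of $d_k(s)$. The event $\phi'(h_{k,i}) \ne 0$ has positive probability since $F_k$ is invertible. On this event $v_k(s)$ is conditionally a nondegenerate Gaussian, because $\mu_i \ne 0$ if $k=1$ and $\rho_k(s)>0$ if $k \ge 2$. Moreover $d_k(s)$ is a nonconstant continuous function of $v_k(s)$ there, also for $s=0$. Hence $\rho_{k+1}$ is positive on $[0,\infty)$, and therefore analytic.

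Now decompose the space of $Z_{k+1}$ into cones adapted to the fixed conewise linear functions. This decomposition does not depend on $s$. Each term of \eqref{eq:rest} for layer $k+1$ becomes a finite linear combination, with analytic coefficients, of functions $I(s,\lambda(s),\rho_{k+1}(s))$ with $\lambda$ analytic. It is thus analytic on $[0,\infty)$, and it vanishes at $s=0$ in agreement with the definition of $d_{k+1}(0)$.

In both the base case and the inductive step, $I$ is holomorphic on a polydisc around $(0,\lambda(0),\rho(0))$. Its series in the first variable converges uniformly on a smaller polydisc. Substituting $\lambda(s)$ and $\rho(s)$ and summing over the cones gives \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:analytic}, the functions $N_i(s)$ and $\Phi_k(s)$ are analytic on $[0,\infty)$, and so is $\Lambda_t$. Choose $s_0$ so that $\Lambda_t$ extends holomorphically beyond the disc $|s| \le 2s_0$. Cauchy's estimate gives $|c_p|/p! \le C(2s_0)^{-p}$. Summing the tail and using Proposition~\ref{prop:conv} proves (i).

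By Proposition~\ref{prop:conv} and (R1)--(R3), we can pass to the limit in \eqref{eq:exact}. The limit of $\hat e_{k,i}(s)$ is $s(d_{k,i}(s) - \phi'(h_{k,i})v_{k,i}(s))$. Applying \eqref{eq:first} with $X = u_{k,i}$, we obtain for small $s$
\begin{multline*}
\Lambda_t(s) = \frac1n\sum_i\big(\ell(N_i(s),y_i) - \langle\delta_i,N_i(s) - N_i\rangle\big) - \frac{s}{n^2}\sum_k\xi_{k,t}\langle B_{k,t},\Phi_{k-1}(s)\rangle \\
+ \frac{2b}{n}\sum_{i,k}\frac{1}{\gamma_k}\sum_{j \ge 2}\frac{s^j}{j!}\G^{(j-1)}_{k,i}\big[u_{k,i}w_{k,i}(s)^j\big].
\end{multline*}
Termwise differentiation gives \eqref{eq:cp}. The rest of (ii) is in Proposition~\ref{prop:analytic}.

Since $\delta_i = \nabla\ell(N_i,y_i)$, the first two cases of \eqref{eq:cp} read
\begin{equation}\label{eq:c12}
\begin{aligned}
c_1 &= -\frac{1}{n^2}\sum_k\xi_{k,t}\langle B_{k,t},F_{k-1,t}\rangle, \\
c_2 - K_t &= \frac1n\sum_i\partial^2\ell(N_i,y_i)[N_i'(0),N_i'(0)] - \frac{2}{n^2}\sum_k\xi_{k,t}\langle B_{k,t},\Phi_{k-1}'(0)\rangle.
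\end{aligned}
\end{equation}
Differentiating the frozen version of \eqref{eq:exact} shows that $\bar\Ell_t'(0)$ and $\bar\Ell_t''(0)$ are the finite width versions of the two right sides. These involve only first derivatives of the frozen pass, which converge by Proposition~\ref{prop:conv}. This proves the first part of (iii).

The function averaged in \eqref{eq:Kemp} has cubic growth and is continuous outside $\{h_{k,i} \in \{0,\pm\epsilon\}\}$, which is a null set for the limit law. Wasserstein convergence of order $4$ therefore gives the limit $\E[u_{k,i}w_{k,i}(0)^2\one\{|h_{k,i}|<\epsilon\}]$ for the average. Dividing by $\epsilon$ and letting $\epsilon \downarrow 0$ yields \eqref{eq:K}.
\end{proof}

At initialization the step pass reduces to the tangent kernel recursion of \citet{Jacotetal2018}, together with a recursion for the Gaussian terms. For $t=0$ we drop the time index and the argument $s=0$, and define
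\[
Q_k = \sigma^2\E[\phi'(h_k)\phi'(h_k)^*], \qquad A_1 = \frac{\xi_1}{n}F_0, \qquad A_{k+1} = A_k \circ Q_k + \frac{\xi_{k+1}}{n}F_k.
\]

\begin{proposition}[Step Pass at Initialization]\label{prop:init}
Let $t=0$. Then $N_i=0$, and $h_k \sim \mathcal{N}(0,\sigma^2F_{k-1})$ and $u_k \sim \mathcal{N}(0,\sigma^2B_{k+1})$ are independent. With $\rho_{1,i}=0$, we have for $k \in [1:l]$ and $k \in [1:l-1]$, respectively,
\[
v_{k,i} = -\gamma_k(A_k\psi_k)_i + \rho_{k,i}g_k, \qquad \rho_{k+1,i}^2 = \rho_{k,i}^2 + \sigma^2\gamma_k^2\,\E\big[\phi'(h_{k,i})^2(A_k\psi_k)_i^2\big].
\]
Moreover $N_i'(0) = -\sum_{i'}A_{l+1}(i,i')\delta_{i'}$ and $\Phi_k'(0)=0$.
\end{proposition}
\begin{proof}
In the first forward pass the middle term of \eqref{eq:fwd} is absent. What remains is the sequential construction of a Gaussian vector with covariance $\sigma^2F_{k-1}$. The vector $h_l$ is independent of $\wout_0$, so $N_i=0$ and $u_l$ is as claimed. If $u_k$ is centered and independent of $h_k$, then $\E[\tilde Yh_k]=0$ in \eqref{eq:bwd}, which gives the claim for $u_{k-1}$.

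The formula for $v_{1,i}$ holds by definition. If it holds in layer $k$, then $d_{k,i} = \phi'(h_{k,i})v_{k,i}$ is odd in $(u_k,g_k)$. Hence $\E[d_{k,i}\phi(h_k)]=0$, which gives $\Phi_k'(0)=0$ and $d_{k,i}^\perp = d_{k,i}$. The recursion for $\rho$ follows from $Q_k(i,i)=1$. By independence,
\[
\E[d_{k,i}u_k] = -\gamma_kB_{k+1}\big[(A_k \circ Q_k)(i,i') : i' \in [1:n]\big].
\]
Substituting this in \eqref{eq:W} gives the formula for $v_{k+1,i}$. For the output, use $\E[u_{l,i'}\wout_0] = \sigma^2\delta_{i'}$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
For $t=0$, Proposition~\ref{prop:init} gives $B_k = Q_k \circ B_{k+1}$ and
\[
F_k(i,i) = \Vert x_i\Vert^2, \qquad B_k(i,i) = \Vert\delta_i\Vert^2, \qquad A_k(i,i) = \frac{\Vert x_i\Vert^2}{n}\sum_{k' \le k}\xi_{k'}.
\]
In particular, the limits of the scales \eqref{eq:scale} depend on neither $k$ nor $l$.

(i) The density of $h_{k,i}$ at $0$ is $p_i = (\sqrt{2\pi}\sigma\Vert x_i\Vert)^{-1}$. No other coordinate of $h_k$ is proportional to $h_{k,i}$, so the conditional law of the other gates is continuous in $h_{k,i}$. Omit the indices $k,i$ and write $\E_0$ for expectation given $h_{k,i}=0$. The two sides of the kink contribute
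\[
\G^{(1)}[uw^2] = p_i\E_0\big[u(-v^{[1]})_+^2 + u(v^{[-1]})_+^2\big] = \frac{p_i}{2}\E_0\big[u\big(v^{[-1]}|v^{[-1]}| - v^{[1]}|v^{[1]}|\big)\big],
\]
where the second equality uses the symmetry $(u_k,g_k) \mapsto -(u_k,g_k)$. Since $\partial_\zeta v^{[\zeta]} = -b\gamma_kA_k(i,i)u$, this equals
\[
p_ib\gamma_kA_k(i,i)\int_{-1}^1\E_0\big[u^2|v^{[\zeta]}|\big]\,d\zeta.
\]
Inserting it in \eqref{eq:K} gives the formula. As $\E|z+\rho g| \ge \rho\,\E|g|$ for all $z \in \R$,
\begin{equation}\label{eq:low}
\E_0\big[u_{k,i}^2|v_{k,i}^{[\zeta]}|\big] \ge \sqrt{2/\pi}\,\sigma^2\Vert\delta_i\Vert^2\rho_{k,i},
\end{equation}
which is positive for $k \ge 2$.

(ii) Here $c,C>0$ denote constants independent of $k$ and $l$. The matrices $F_k,B_k,Q_k,A_k$ do not depend on $r$, and the entries of $A_k$ are at most $Ck$ in absolute value. By \eqref{eq:c12} and Proposition~\ref{prop:init}, the numbers $c_1 = O(l)$ and $c_2 - K_0 = O(l^2)$ do not depend on $r$ either.

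The recursion for $\rho$ gives $\E_0[u_{k,i}^2|v_{k,i}^{[\zeta]}|] \le Cl(\sum_{k' \le k}\gamma_{k'}^2)^{1/2}$. Putting $j = l-k+1$, part (i) yields
\[
K_0 \le Cl^2\sum_{j=1}^l\Big(\sum_{j'=j}^l(j')^{-r}\Big)^{\frac12} \le Cl^2\sum_{j=1}^lj^{\frac{1-r}{2}}.
\]
For the last step, bound the inner sum by $l$ if $r=0$, by $1+\log(l/j)$ if $r=1$ and by $2j^{1-r}$ if $r \ge 2$.

For the lower bound, fix $i \ne i'$ and let $\vartheta_k$ be the angle between $h_{k,i}$ and $h_{k,i'}$ in $L^2$, so that $\vartheta_1 \in (0,\pi)$. Standard Gaussians $G,G'$ with correlation $\cos\vartheta$ satisfy $\E[\sgn(GG')] = 1 - \frac2\pi\vartheta$ and $\E|GG'| = \cos\vartheta + \frac2\pi(\sin\vartheta - \vartheta\cos\vartheta)$; see \citet{ChoSaul2009}. With $\chi = \frac2\pi b^2\sigma^2 \in (0,\frac2\pi]$ and $z_k = 1-\cos\vartheta_k$, these give
\[
Q_k(i,i') = 1 - \chi\vartheta_k, \qquad z_{k+1} = z_k\big(1 - \chi M(\vartheta_k)\big), \qquad M(\vartheta) = \frac{\int_0^\vartheta x\sin x\,dx}{\int_0^\vartheta\sin x\,dx}.
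\]
The function $M$ is strictly increasing, with $M(\vartheta) \le \vartheta$ and $M(\pi) = \pi/2$. So $\vartheta_k$ decreases, $\chi M(\vartheta_k) \le \chi M(\vartheta_1) < 1$, and
\[
z_{k+1}^{-1/2} \le z_k^{-1/2}(1 + C\vartheta_k) \le z_k^{-1/2} + C.
\]
Consequently $c/k \le \vartheta_k \le \vartheta_1$ and $|Q_k(i,i')| \le 1 - c/k$, whence $|B_k(i,i')| \le C(k/l)^c$.

It follows that for a small constant $\epsilon \in (0,\frac12)$ and all $k \le \epsilon l$, we have $\langle B_k,F_{k-1}\rangle \ge \frac12\sum_i\Vert x_i\Vert^2\Vert\delta_i\Vert^2$. All these inner products are nonnegative, so for large $l$
\[
\langle A_k,B_k\rangle = \frac1n\sum_{k' \le k}\xi_{k'}\langle B_{k'},F_{k'-1}\rangle \ge cl \quad\text{if } k \ge l/2.
\]
The case $k=l+1$ shows that $|c_1| \asymp l$, and hence $\lim_mS_0 = O(l)$.

For $k \le l$ we have $\langle A_k,B_k\rangle = \sum_i\E[u_{k,i}\phi'(h_{k,i})(A_k\psi_k)_i]$. By Cauchy--Schwarz and Proposition~\ref{prop:init},
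\[
\sum_i(\rho_{k+1,i}^2 - \rho_{k,i}^2) \ge c\gamma_k^2l^2 \quad\text{for } l/2 \le k < l.
\]
If $j = l-k+1 \le l/4$, summing over the $j$ layers below $k$ gives $\sum_i\rho_{k,i} \ge clj^{(1-r)/2}$. With (i) and \eqref{eq:low} we obtain $K_0 \ge cl^2\sum_{j \le l/4}j^{(1-r)/2}$, which has the same order as the upper bound.

(iii) Run the construction of Proposition~\ref{prop:limit} with $\eta=0$. By induction, as in Proposition~\ref{prop:init}, the middle terms of \eqref{eq:fwd} and \eqref{eq:bwd} vanish, and $h_k$ and $u_k$ are independent centered Gaussian vectors. Their covariances are those of a single initial minibatch made of all $n(t+1)$ samples. By Proposition~\ref{prop:limit} applied to that minibatch, the required Gram matrices are invertible, and the $h_{k,\alpha}$ are pairwise nonproportional. The construction and its convergence therefore remain valid for $\eta=0$. Since $\theta_t = \theta_0$ in this case, \eqref{eq:Kemp} identifies $K_t$ with the positive number of part (i) for the $t$th minibatch.

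It remains to prove continuity at $\eta=0$. For a sign pattern $\varsigma$ of layer $k$, replace each $\phi'(h_{k,\alpha})$ in the recursions by $a+b\varsigma_\alpha$, also inside $\phi(h) = \phi'(h)h$, and keep the scalar coefficients. Every variable $Y$ becomes a linear form $Y^\varsigma$ in $(Z_k,g_k)$. It agrees with $Y$ on the event that $\varsigma_\alpha h^\varsigma_{k,\alpha}>0$ for all $\alpha$.

The coefficients of these forms are continuous at $\eta=0$. This follows by induction along the construction, using dominated convergence for the moments and invertibility for the Gram matrices. At $\eta=0$ we have $h^\varsigma_{k,\alpha} = h_{k,\alpha}$, so for small $\eta$ and each $\varsigma$ these forms are pairwise nonproportional. Then $\G^{(1)}_{k,i}[u_{k,i}w_{k,i}(0)^2]$ is the sum over $\varsigma$ of the density of $h^\varsigma_{k,i}$ at $0$ times
\[
\E\Big[u_{k,i}^\varsigma\big(-\varsigma_iv_{k,i}^\varsigma(0)\big)_+^2\prod_{\alpha \ne (i,t)}\one\{\varsigma_\alpha h_{k,\alpha}^\varsigma>0\} \,\Big|\, h_{k,i}^\varsigma=0\Big].
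\]
Realize the conditioning by projecting $(Z_k,g_k)$ orthogonally onto the hyperplane $h^\varsigma_{k,i}=0$. By nonproportionality, the indicators converge almost surely as $\eta \to 0$. Dominated convergence shows that $K_t$ is continuous at $\eta=0$, which completes the proof.
\end{proof}

\end{document}
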